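\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\Kall}{K_{\mathrm{all}}}
\newcommand{\nV}{n_{\mathcal V}}

\title{Minimal coefficient-independent coarse spaces\\
for discontinuous virtual element methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how small the coarse space of a two-level overlapping additive
Schwarz preconditioner can be when it is chosen before the coefficient is
known. The coefficient is constant on each subdomain, and the problem is
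discretized on a quasi-uniform mesh by a weighted interior penalty method, with
lowest-order virtual elements in two dimensions or linear elements in three.
Let $H$, $h$ and $\delta$ be the subdomain size, the mesh size and the overlap.
For quasi-monotone coefficients on square, hexagonal or cubic partitions,
possibly deformed by a bi-Lipschitz map, the order of the best worst-case
condition number is a step function of the number of coarse unknowns per
subdomain. Up to a boundary term in the dimension, it is infinite below a first
threshold, and it is exactly of order $H/h$, $H/\delta+\log(H/h)$ and $H/\delta$
from the first, second and third threshold on. The thresholds are
$\frac14,\frac12,1$ for squares, $\frac13,1,2$ for hexagons and
$\frac18,\frac14,\frac12$ for cubes. A continuous coarse space needs one unknown
per subdomain vertex for any finite bound. On square and hexagonal partitions,
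the coarse space of Calvo and Herrera is thus asymptotically minimal among
continuous ones, while a discontinuous space of half its size satisfies their
bound. We extend the minimality to shape-regular planar partitions with three
subdomains at each vertex, up to a correction for the boundary and for rings of
three or four subdomains. For arbitrary positive coefficients on square
partitions, no continuous coarse space is robust, $\frac32$ unknowns per
subdomain give the order $H/\delta+\log(H/h)$, and any smaller ratio forces, for
many subdomains, growth of order at least $(H/h)/\log(H/h)$.
\end{abstract}

\section{Introduction}
This paper is about the size of coarse spaces in overlapping Schwarz
preconditioners for discontinuous discretizations of
\begin{equation}\label{eq:model}
 -\nabla\cdot(\rho\nabla u)=f\quad\text{in }\Omega,\qquad
 u=0\quad\text{on }\partial\Omega .
\end{equation}
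Here $\Omega\subset\R^d$, $d\in\{2,3\}$, is a connected Lipschitz polygon or
polyhedron, divided into $N$ subdomains. The coefficient $\rho$ takes a positive
constant value on each of them, and its contrast is not restricted.

Calvo and Herrera \cite{CH} recently studied a two-level method for a
discontinuous virtual element discretization of \eqref{eq:model} in the plane.
For quasi-monotone $\rho$ they obtain the bound
\begin{equation}\label{eq:CH}
 \kappa\le C\Bigl(1+\log\frac Hh\Bigr)\Bigl(1+\frac H\delta\Bigr).
\end{equation}
Their coarse space, which goes back to \cite{Calvo,DW12}, is continuous, has one
unknown per subdomain vertex, and does not depend on $\rho$. The last property
means that one coarse basis serves for all values of the material parameters.
They prefer this space to a discontinuous variant that is three to four times
larger, and they show that a local inequality in their proof fails without
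quasi-monotonicity. We ask how many coarse unknowns a bound like \eqref{eq:CH}
really requires, whether continuity helps or hurts, and what it costs to give up
quasi-monotonicity.

Many upper bounds are available. Dryja, Sarkis and Widlund \cite{DSW} introduced
quasi-monotonicity and showed that standard vertex coarse spaces give bounds
without logarithms under it. Small vertex-based spaces in three dimensions are
designed in \cite{DW17}. Coarse spaces based on the faces of the subdomains were
analyzed for nonconforming elements by Sarkis \cite{Sarkis}, and discontinuous
coarse spaces for interior penalty methods by Feng and Karakashian \cite{FK}.
Less is known in the other direction. Brenner \cite{Brenner} proved that the
factor $H/\delta$ is sharp for the standard coarse space with minimal overlap.
For a given coefficient, high-conductivity inclusions produce small eigenvalues
that a coarse space has to account for \cite{GE}. Similarly, Cohen, Dahmen,
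Dolbeault and Somacal \cite{CDDS} found that contrast-robust reduced models must
contain functions that are constant on some subdomains. That low-order coarse
spaces can fail without quasi-monotonicity is also observed in \cite{LZ}. We are
not aware of an earlier result that determines the least dimension of one coarse
space serving all coefficients.

Our contributions are as follows. They concern quasi-uniform meshes and
partitions that are bi-Lipschitz images of shape-regular tilings, and the lower
bounds on dimensions hold up to a multiple of the number of boundary subdomains.
(i) For quasi-monotone coefficients on square, hexagonal and cubic partitions,
we find the optimal order of the worst-case condition number for every fixed
number of coarse unknowns per subdomain. The lower bounds apply to every
subspace of the discrete space that is independent of $\rho$, with no locality
or other structure assumed. (ii) On these partitions, a continuous coarse space
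cannot be robust with fewer unknowns than vertices. A discontinuous one
satisfies \eqref{eq:CH}, even with a sum in place of the product, using half of
the vertices in two dimensions and a quarter in three. (iii) One unknown per
vertex is also necessary for continuous spaces on irregular planar partitions
with three subdomains at each vertex, up to a further correction for short rings
of subdomains. (iv) For arbitrary coefficients on square partitions, the least
number of unknowns per subdomain that allows \eqref{eq:CH} rises from $\frac12$
to exactly $\frac32$. Hence quasi-monotonicity is essential for \emph{every}
coefficient-independent coarse space of the size used in \cite{CH}.

The lower bounds rest on one observation. If a group of subdomains is surrounded
by a ring of poor conductors, then the coarse space must contain a function that
equals one on the group and zero beyond the ring. The values on the ring are
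unknown, so we have to bound the rank of a partially specified matrix. Bounding
such ranks by independent sets and clique covers is familiar from Haemers' work
in graph theory \cite{Haemers}. The upper bounds follow the classical scheme of
\cite{DSW,TW}; what is new there is the thinned coarse spaces.

Section~\ref{sec:disc} fixes the assumptions and the discretization.
Section~\ref{sec:schwarz} describes the preconditioner and states the theorems.
The technical tools are collected in Section~\ref{sec:tools}, the theorems are
proved in Section~\ref{sec:proofs}, and Section~\ref{sec:concl} discusses what
remains open.

\section{Discontinuous virtual methods}\label{sec:disc}

\subsection{Notation and assumptions}
We make two geometric assumptions.
\begin{enumerate}
\item[A1.] The fine mesh $\mathcal T_h$ is quasi-uniform, with largest element
diameter $h$. If $d=2$, its elements are polygons that are star-shaped with
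respect to a ball of radius comparable to $h$, and any two nodes of an element
are at a distance comparable to $h$. Hanging nodes count as vertices. If $d=3$,
it is a conforming shape-regular tetrahedral mesh.
\item[A2.] There is a face-to-face \emph{reference tiling} of $\R^d$. If $d=2$,
its tiles are convex polygons with diameters bounded above and with side lengths
and angles bounded below. If $d=3$, they are the unit cubes. There is also a
bijection $\Phi$ of $\R^d$ with
\[
 L^{-1}H|x-y|\le|\Phi(x)-\Phi(y)|\le LH|x-y| .
\]
The set $\overline\Omega$ is the union of the images of $N$ tiles, each of which
is a union of elements.
\end{enumerate}
Thus interfaces may be ragged, but subdomain edges may not be short. The images
$\Omega_a$ of the closed tiles are called \emph{cells}, and we often identify a
cell with its index $a$. The cells $\Omega_1,\dots,\Omega_N$ that make up
$\overline\Omega$ are the \emph{subdomains}, and the others are \emph{exterior}.
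Faces and vertices are the images of those of the tiling. A cell is a face of
codimension zero, and a \emph{facet} is a face of codimension one. Two cells
\emph{touch} if they intersect, and are \emph{adjacent}, written $a\sim b$, if
they share a facet. A face is \emph{interior} if all cells containing it are
subdomains. Let $\nV$ be the number of interior vertices and $N_\partial$ the
number of subdomains that touch $\partial\Omega$. The partition is called
square, hexagonal or cubic if the reference tiling is the regular one of that
name.

We put $\rho_a=\rho|_{\Omega_a}$ on subdomains, $\rho_a=\infty$ on exterior
cells, and $\rho_{ab}=\min\{\rho_a,\rho_b\}$. The coefficient is
\emph{quasi-monotone} if the following holds for each face $F$. Every subdomain
containing $F$ is the start of a path of adjacent cells containing $F$ along
which $\rho$ does not decrease. If $F$ is interior, all these paths end at the
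same cell, and otherwise they end at exterior cells. For $d=2$ this is the
condition of \cite{CH}, written in terms of subdomains.

The letters $c$ and $C$ denote positive constants that depend only on the
constants in A1, A2, A3 below, and \eqref{eq:equiv}. We write $A\simeq B$ if
$cB\le A\le CB$, and set
\[
 \Lambda_0=H/h,\qquad \Lambda_1=1+\log(H/h),\qquad \Lambda_2=\Lambda_3=1 .
\]

For $0\le k<d$, let $r_k(x)$ be the distance from $x$ to the union of the faces
of codimension $k+1$, and let $r_d(x)=H$. Two consequences of A2 will be used:
\begin{gather}
 \text{the cells at distance less than $c\,r_k(x)$ from $x$ share a face of
 codimension at most $k$;}\label{eq:G1}\\
 \int_{\Omega_a}(h+r_k)^{-2}\,dx\le CH^{d-2}\Lambda_k .\label{eq:G2}
\end{gather}
Both are preserved by $\Phi$ up to constants, so it suffices to check them on
the reference tiling. There, \eqref{eq:G1} holds because disjoint faces are
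uniformly separated and faces meet at angles bounded below. For \eqref{eq:G2},
integrate in the directions normal to each face of codimension $k+1$.

\subsection{The discretization}
If $d=2$, let $V^E$ be the space of functions that are harmonic in the element
$E$, continuous on $\partial E$ and linear on each edge. If $d=3$, let
$V^E=\mathcal P_1(E)$. Set $V_h=\prod_EV^E$. Every node of every element carries
a degree of freedom, including the nodes on $\partial\Omega$. The nodal
interpolant $I^h$ acts element by element. For $v\in V^E$ and a side $e$ of $E$
we have the standard equivalences (see \cite{ChenHuang} for virtual elements)
\begin{equation}\label{eq:nodal}
\begin{gathered}
 \|v\|_{L^2(E)}^2\simeq h^d\sum_{x\in E}v(x)^2,\qquad
 \|v\|_{L^2(e)}^2\simeq h^{d-1}\sum_{x\in e}v(x)^2,\\
 |v|_{H^1(E)}^2\simeq h^{d-2}\sum_{x,y\in E}|v(x)-v(y)|^2,
\end{gathered}
\end{equation}
where the sums run over nodes.

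On an interior side $e$, let $[v]$ be the jump of $v$ and $\rho_e$ the harmonic
mean of the two values of $\rho$. On a boundary side, let them be the traces of
$v$ and $\rho$. If $e$ lies between cells $a$ and $b$, then
$\rho_{ab}\le\rho_e\le2\rho_{ab}$. Define
\[
 \|v\|_\rho^2=\sum_E\rho_E|v|_{H^1(E)}^2+\sum_e\frac{\rho_e}{h}\|[v]\|_{L^2(e)}^2,
\]
and write $\|v\|_{1,h}$ for this norm when $\rho\equiv1$. The problem is
discretized by a symmetric bilinear form $B_\rho$ on $V_h$, about which we only
assume that
\begin{equation}\label{eq:equiv}
 B_\rho(v,v)\simeq\|v\|_\rho^2\qquad\text{uniformly in }\rho .
\end{equation}
The weighted symmetric interior penalty method with a sufficiently large fixed
penalty parameter has this property; see \cite[Section~3]{CH} for virtual
elements and \cite[Section~2]{AHZZ} for simplices.

\section{Two-level overlapping Schwarz methods}\label{sec:schwarz}

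\subsection{Coarse and local spaces}
A \emph{coarse space} is any subspace $V_0\subset V_h$. It may depend on the
mesh, the partition and the overlap, but not on $\rho$. It is
\emph{continuous} if $V_0\subset C(\overline\Omega)$. The space of \cite{CH} is
a continuous coarse space of dimension $\nV$.

Each subdomain is extended to a union of elements $\Omega_i'$, subject to the
following assumption.
\begin{enumerate}
\item[A3.] We have $h\le\delta\le H$ and, for some $c_0\in(0,1]$,
\[
 \{x\in\Omega:\dist(x,\Omega_i)<c_0\delta\}\subset\Omega_i'
 \subset\{x:\dist(x,\Omega_i)\le\delta\}.
\]
The set $\Omega_i'$ contains no subdomain other than $\Omega_i$.
\end{enumerate}
The local space $V_i$ consists of the functions of $V_h$ that vanish outside
$\Omega_i'$ and on $\partial\Omega_i'\cap\Omega$.

\subsection{Algorithm and main results}
Let $P_i$ be the $B_\rho$-orthogonal projection onto $V_i$, and let
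$\kappa(V_0,\rho)$ be the condition number of $P_{ad}=\sum_{i=0}^NP_i$. By the
bounded overlap, $1\le\lambda_{\max}(P_{ad})\le C$. Moreover
\cite[Lemma~2.5]{TW},
\begin{equation}\label{eq:lions}
 B_\rho(P_{ad}^{-1}u,u)=\min\Bigl\{\sum_{i=0}^NB_\rho(u_i,u_i):
 u=\sum_{i=0}^Nu_i,\ u_i\in V_i\Bigr\}.
\end{equation}
Hence $\kappa(V_0,\rho)$ is comparable to the least number $C_0^2$ such that
every $u\in V_h$ has a decomposition with
$\sum_i\|u_i\|_\rho^2\le C_0^2\|u\|_\rho^2$. We study the worst cases
\[
 K(V_0)=\sup_{\rho\text{ quasi-monotone}}\kappa(V_0,\rho),\qquad
 \Kall(V_0)=\sup_{\rho>0}\kappa(V_0,\rho).
\]
Assumptions A1--A3 and \eqref{eq:equiv} are in force from now on.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{|l|ccc|c|}
\hline
Partition & $\theta_0$ & $\theta_1$ & $\theta_2$ & $\theta_{\rm c}$\\ \hline
Square    & $1/4$ & $1/2$ & $1$   & $1$\\
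Hexagonal & $1/3$ & $1$   & $2$   & $2$\\
Cubic     & $1/8$ & $1/4$ & $1/2$ & $1$\\ \hline
\end{tabular}
\caption{Thresholds, in coarse unknowns per subdomain. The last column is the
number of vertices per cell in the tiling.}
\label{tab}
\end{table}

\begin{theorem}\label{thm:main}
Let the partition be square, hexagonal or cubic, with thresholds as in
Table~\ref{tab}.
\begin{enumerate}
\item[(a)] For $k=0,1,2$ there is a coarse space with $\dim V_0\le\theta_kN$ and
$K(V_0)\le C(H/\delta+\Lambda_k)$. There is a continuous coarse space with
$\dim V_0\le\theta_{\rm c}N$ and $K(V_0)\le CH/\delta$.
\item[(b)] Every coarse space satisfies
\begin{align*}
 K(V_0)<\infty&\ \Longrightarrow\ \dim V_0\ge\theta_0N-CN_\partial,\\
 K(V_0)<c\,H/h&\ \Longrightarrow\ \dim V_0\ge\theta_1N-CN_\partial,\\
 K(V_0)<c\,(1+\log(H/h))&\ \Longrightarrow\ \dim V_0\ge\theta_2N-CN_\partial,\\
 K(V_0)<\infty\text{ and $V_0$ continuous}&\ \Longrightarrow\
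 \dim V_0\ge\theta_{\rm c}N-CN_\partial .
\end{align*}
\item[(c)] If $N\ge2$, $q\ge1$ and $\dim V_0\le qN$, then
$K(V_0)\ge cH/(q\delta)$.
\end{enumerate}
\end{theorem}

Since $h\le\delta\le H$, the three parts combine as follows.

\begin{corollary}\label{cor:stairs}
In the setting of Theorem~\ref{thm:main}, fix $\theta>0$ and let $N_\partial/N$
be small enough, depending on $\theta$. Then
\[
 \inf_{\dim V_0\le\theta N}K(V_0)\simeq
 \begin{cases}
 \infty,&\theta<\theta_0,\\
 H/h,&\theta_0\le\theta<\theta_1,\\
 H/\delta+\log(H/h),&\theta_1\le\theta<\theta_2,\\
 H/\delta,&\theta_2\le\theta .
 \end{cases}
\]
The constants depend on $\theta$ only in the last case.
\end{corollary}

We call a planar partition \emph{trivalent} if exactly three tiles meet at each
vertex of the reference tiling. The three are then pairwise adjacent, so every
coefficient is quasi-monotone. A cell is \emph{exceptional} if it is exterior,
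touches $\partial\Omega$, or belongs to a $4$-clique or to a chordless $4$-cycle
of the adjacency graph. The last two cases correspond to rings of three or four
cells. Let $N_*$ be the number of exceptional subdomains. For hexagonal
partitions, $N_*=N_\partial$.

\begin{theorem}\label{thm:tri}
Let the partition be trivalent.
\begin{enumerate}
\item[(a)] There is a continuous coarse space with $\dim V_0\le\nV$ and
$K(V_0)\le CH/\delta$. There is a coarse space with $\dim V_0\le\frac23\nV$ and
$K(V_0)\le C(H/\delta+\Lambda_1)$.
\item[(b)] If $V_0$ is continuous and $K(V_0)<\infty$, or if $V_0$ is any coarse
space with $K(V_0)<c\Lambda_1$, then $\dim V_0\ge\nV-CN_*$.
\end{enumerate}
\end{theorem}

Our last result drops quasi-monotonicity.

\begin{theorem}\label{thm:all}
Let the partition be square.
\begin{enumerate}
\item[(a)] There is a coarse space with $\dim V_0\le\frac12N$ and
$\Kall(V_0)\le CH/h$, and one with $\dim V_0\le\frac32N$ and
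$\Kall(V_0)\le C(H/\delta+\Lambda_1)$.
\item[(b)] Every coarse space satisfies
\begin{align*}
 \Kall(V_0)<\infty&\ \Longrightarrow\ \dim V_0\ge\tfrac12N-CN_\partial,\\
 \Kall(V_0)<c\,\frac{H/h}{1+\log(H/h)}&\ \Longrightarrow\
 \dim V_0\ge\tfrac32N-CN_\partial .
\end{align*}
\item[(c)] If the partition contains a block of $6\times5$ subdomains, then
$\Kall(V_0)=\infty$ for every continuous coarse space, of any dimension.
\end{enumerate}
\end{theorem}

\section{Technical tools}\label{sec:tools}

\subsection{Estimates in the discontinuous space}
Let $\mathcal O$ be $\Omega$ or a subdomain. Let $|v|_{\mathcal O}^2$ be the part
of $\|v\|_{1,h}^2$ that comes from the elements of $\mathcal O$ and the sides
interior to $\mathcal O$. Let $\chi_{\mathcal O}v$ be the continuous function on
$\mathcal O$ whose value at each node is the arithmetic mean of the values that
$v$ takes there in the elements of $\mathcal O$. These elements are connected
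through their sides, so \eqref{eq:nodal} gives, as in \cite{KP,CH},
\begin{equation}\label{eq:oswald}
 h^{-2}\|v-\chi_{\mathcal O}v\|_{L^2(\mathcal O)}^2
 +|\chi_{\mathcal O}v|_{H^1(\mathcal O)}^2\le C|v|_{\mathcal O}^2 .
\end{equation}
We abbreviate $\chi=\chi_\Omega$. Let $\bar v_a$ be the mean of $v$ on
$\Omega_a$, with $\bar v_a=0$ for exterior cells. Let $\Omega_{i,t}$ be the set of
points of $\Omega_i$ within distance $t$ of $\partial\Omega_i$. Sums over pairs
of cells omit the pairs of two exterior cells.

\begin{lemma}\label{lem:poinc}
For $v\in V_h$ and $h\le t\le2H$,
\begin{equation}\label{eq:poinc}
 \|v-\bar v_i\|_{L^2(\Omega_{i,t})}^2\le CtH|v|_{\Omega_i}^2,\qquad
 H^{d-2}\sum_{a\sim b}\rho_{ab}|\bar v_a-\bar v_b|^2\le C\|v\|_\rho^2 .
\end{equation}
\end{lemma}
\begin{proof}
For $v\in H^1(\Omega_i)$, the first estimate and the bound
$\|v-\bar v_i\|_{L^2(\partial\Omega_i)}^2\le CH|v|_{\Omega_i}^2$ are the usual
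boundary strip and trace inequalities combined with Poincar\'e's inequality
\cite[Lemma~3.10 and Appendix~A]{TW}. They pass from the tile to $\Omega_i$
through $\Phi$. Applying them to $\chi_{\Omega_i}v$ and using \eqref{eq:oswald}
and \eqref{eq:nodal}, we obtain them for $v\in V_h$. The facet $F$ between $a$
and $b$ has measure comparable to $H^{d-1}$, so the trace bound yields
\[
 H^{d-2}|\bar v_a-\bar v_b|^2\le
 C\bigl(|v|_{\Omega_a}^2+|v|_{\Omega_b}^2+H^{-1}\|[v]\|_{L^2(F)}^2\bigr),
\]
with no contribution from an exterior cell. Multiply by $\rho_{ab}$, use
$h\le H$, and sum.
\end{proof}

\begin{lemma}\label{lem:interp}
Let $g$ be given by a function $g_a$ on each cell, with $g_a=0$ on exterior
cells. Suppose that
\[
 |g_a(x)-g_b(y)|\le\gamma_{ab}\frac{h}{h+r_k(x)}
\]
whenever $a=b$ or $a\sim b$, $x\in\Omega_a$, $y\in\Omega_b$ and $|x-y|\le h$.
Then
\[
 \|I^hg\|_\rho^2\le C\Lambda_kH^{d-2}\sum_{a=b\text{ or }a\sim b}\rho_{ab}\gamma_{ab}^2 .
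\]
\end{lemma}
\begin{proof}
The function $h+r_k$ varies by a bounded factor on each element. By
\eqref{eq:nodal}, an element $E\subset\Omega_a$ and each of its sides therefore
contribute at most $C\int_E(h+r_k)^{-2}$ times the relevant values of
$\rho_{ab}\gamma_{ab}^2$. Sum over $E$ and use \eqref{eq:G2}.
\end{proof}

\subsection{Coarse spaces from covers}
A \emph{$k$-cover} is a family $\cJ$ of sets of cells with two properties.
First, each $J\in\cJ$ has diameter at most $CH$, and each cell belongs to at
most $C$ members. Second, for every face of codimension at most $k$, some
$J\in\cJ$ contains all cells that contain this face. Let $\xi_J(x)$ be the
distance from $x$ to the cells not in $J$, and let $D=\sum_J\xi_J$. Define, cell
by cell,
\begin{equation}\label{eq:phi}
 \varphi_{J,a}=\frac{h\,\mathbf 1_{a\in J}+\xi_J}{h\,\#\{J':a\in J'\}+D}
 \quad\text{on }\Omega_a,\qquad \psi_J=I^h\varphi_J\in V_h .
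\end{equation}
The $\varphi_J$ are nonnegative, sum to one, and vanish on the cells not in $J$.
By \eqref{eq:G1}, $D\ge c\,r_k$. If we pass from $(a,x)$ to $(b,y)$ with
$|x-y|\le h$, the numerator and the denominator in \eqref{eq:phi} change by at
most $Ch$, and both denominators are comparable to $h+D(x)$. Hence
\begin{equation}\label{eq:phidiff}
 |\varphi_{J,a}(x)-\varphi_{J,b}(y)|\le C\frac{h}{h+r_k(x)} .
\end{equation}
If $k=d$, then $D\ge cH$ and we use $\varphi_J=\xi_J/D$ instead. It has the same
properties, and $\psi_J$ is then continuous.

Given $u\in V_h$, we call numbers $(\beta_J)_{J\in\cJ}$ \emph{admissible} if
\begin{enumerate}
\item[(i)] $\beta_J=0$ whenever $J$ contains an exterior cell, and
\item[(ii)] for each subdomain $i\in J$ we have $\beta_J=\bar u_m$ for a cell $m$
that is joined to $i$ by a path of at most $C$ adjacent cells on which
$\rho\ge\rho_i$.
\end{enumerate}

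\begin{lemma}[Stable decomposition]\label{lem:stable}
Let $\cJ$ be a $k$-cover, let $(\beta_J)$ be admissible for $u$, and let
$u_0=\sum_J\beta_J\psi_J$. There are $u_i\in V_i$, $1\le i\le N$, with
$u=\sum_{i=0}^Nu_i$ and
\[
 \sum_{i=0}^N\|u_i\|_\rho^2\le C\Bigl(\frac H\delta+\Lambda_k\Bigr)\|u\|_\rho^2 .
\]
\end{lemma}
\begin{proof}
Put $\sigma_a=\max_{J\ni a}|\beta_J-\bar u_a|$, which is zero for exterior cells.
Telescoping along the paths in (ii) and using \eqref{eq:poinc}, we get
\begin{equation}\label{eq:sigma}
 H^{d-2}\sum_{i=1}^N\rho_i\sigma_i^2\le C\|u\|_\rho^2 .
\end{equation}
The function $g=\sum_J\beta_J\varphi_J$ vanishes on exterior cells. Since the
$\varphi_J$ sum to one,
\[
 g_a(x)-g_b(y)=\sum_{J\ni a\text{ or }J\ni b}(\beta_J-\bar u_a)
 \bigl(\varphi_{J,a}(x)-\varphi_{J,b}(y)\bigr).
\]
By \eqref{eq:phidiff}, Lemma~\ref{lem:interp} applies with
$\gamma_{ab}=C(\sigma_a+\sigma_b+|\bar u_a-\bar u_b|)$. Together with
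\eqref{eq:poinc} and \eqref{eq:sigma}, it gives
$\|u_0\|_\rho^2\le C\Lambda_k\|u\|_\rho^2$.

Let $w=u-u_0$, $\eta_i=(1-\dist(\cdot,\Omega_i)/(c_0\delta))_+$,
$\vartheta_i=\eta_i/\sum_{j=1}^N\eta_j$, and $u_i=I^h(\vartheta_iw)$. Then
$u_i\in V_i$ and $\sum_{i\ge1}u_i=w$. The function $\vartheta_i$ varies by at
most $Ch/\delta$ on each element, and it is constant on the elements of
$\Omega_j$ that are not contained in $\Omega_{j,2\delta}$. The nodal jumps of
$u_i$ are $\vartheta_i(x)[w](x)$. Thus \eqref{eq:nodal} and the bounded overlap
give
\[
 \sum_{i=1}^N\|u_i\|_\rho^2\le C\|w\|_\rho^2
 +\frac C{\delta^2}\sum_{j=1}^N\rho_j\|w\|_{L^2(\Omega_{j,2\delta})}^2 .
\]
On $\Omega_j$ we write $w=(u-\bar u_j)-(u_0-\bar u_j)$. The nodal values of
$u_0-\bar u_j$ are at most $\sigma_j$ in modulus, and the elements meeting the
strip have total volume at most $C\delta H^{d-1}$. So, by \eqref{eq:poinc},
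\[
 \|w\|_{L^2(\Omega_{j,2\delta})}^2\le
 C\delta H\bigl(|u|_{\Omega_j}^2+H^{d-2}\sigma_j^2\bigr).
\]
The lemma now follows from \eqref{eq:sigma}.
\end{proof}

\begin{lemma}\label{lem:hit}
Let $Z$ be a set of vertices of the tiling that meets every face of codimension
$k$. There is a coarse space whose dimension is at most the number of interior
vertices in $Z$ and which satisfies $K(V_0)\le C(H/\delta+\Lambda_k)$. It is
continuous if $k=d$.
\end{lemma}
\begin{proof}
Let $J_x$ be the set of cells containing the vertex $x$. The sets $J_x$,
$x\in Z$, form a $k$-cover. Let $V_0$ be spanned by the $\psi_{J_x}$ with
$x\in Z$ interior. For a quasi-monotone coefficient, let $\beta_{J_x}$ be the mean
of $u$ on the cell where the monotone paths at $x$ end, which is zero if $x$ is
not interior. This choice, taken from \cite{DSW}, is admissible, and
Lemma~\ref{lem:stable} applies.
\end{proof}

\subsection{Functions that every robust coarse space contains}
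A \emph{test pair} $(S,T)$ consists of sets of cells $S\subset T$ such that
\begin{enumerate}
\item[(i)] $S$ has at least two cells and is connected under adjacency;
\item[(ii)] $T$ contains all cells adjacent to $S$, and consists of at most $C$
subdomains, none of which touches $\partial\Omega$;
\item[(iii)] every cell outside $T$ is adjacent to another cell outside $T$.
\end{enumerate}
For $M\ge1$, let $\rho^M$ be $1$ on the ring $T\setminus S$ and $M$ on all other
subdomains, which we call \emph{high}.

\begin{lemma}\label{lem:forced}
Let $(S,T)$ be a test pair, and suppose that $\kappa(V_0,\rho^M)\le K$ for all
$M\ge1$. Then there is $u_S\in V_0$ such that
\[
 u_S=1\text{ on }S,\qquad u_S=0\text{ outside }T,\qquad
 \|u_S\|_{1,h}^2\le CKH^{d-2}\Lambda_1 .
\]
The factor $\Lambda_1$ can be omitted if $T$ contains all cells that touch $S$.
\end{lemma}
\begin{proof}
Let $k=d$ if $T$ contains all cells that touch $S$, and $k=1$ otherwise. Let
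$\xi$ be the distance to the cells outside $T$, and $\xi'$ the distance to $S$.
By \eqref{eq:G1}, $\xi+\xi'\ge c\,r_k$. Define $g=1$ on the cells of $S$ and
$g=\xi/(h+\xi+\xi')$ on all other cells. On $S$ the two expressions differ by
$h/(h+\xi+\xi')$. Hence Lemma~\ref{lem:interp} applies, with $\gamma_{ab}=C$ if
$a$ or $b$ lies in the ring and $\gamma_{ab}=0$ otherwise. So $z=I^hg$ satisfies
$\|z\|_{\rho^M}^2\le CH^{d-2}\Lambda_k$ for all $M$.

By \eqref{eq:lions}, there are $u_i^M\in V_i$ with
\[
 z=\sum_{i=0}^Nu_i^M,\qquad
 \sum_{i=0}^N\|u_i^M\|_{1,h}^2\le\sum_{i=0}^N\|u_i^M\|_{\rho^M}^2
 \le CKH^{d-2}\Lambda_k .
\]
The spaces $V_i$ are finite-dimensional and independent of $M$. Along a sequence
$M\to\infty$ we therefore have $u_i^M\to u_i\in V_i$, with $z=\sum_iu_i$ and
$\|u_0\|_{1,h}^2\le CKH^{d-2}\Lambda_k$. All terms of $\|u_i\|_{\rho^M}^2$ that
carry the weight $M$ vanish. Thus $u_i$ is constant on each adjacency component
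of the set of high subdomains, and it is zero there if the component has a facet
on $\partial\Omega$.

By (i) and (iii), every other component has at least two subdomains. Fix
$i\ge1$. By A3, one of these subdomains is not contained in $\Omega_i'$, so $u_i$
vanishes on one of its elements, and hence on the whole component. Therefore
$u_0=z$ on all high subdomains, and we take $u_S=u_0$.
\end{proof}

We have no direct information about $u_S$ on the ring. The next lemma shows that
a function of small energy has an approximate value on each face of codimension
one or two, and that this value can be read off from any cell on which the
function is constant. We may assume $H/h\ge C$ whenever we use it. Indeed,
$\kappa\ge1$, so otherwise the hypotheses of the form $K<c\Lambda_0$,
$K<c\Lambda_1$ or $K<c\Lambda_0/\Lambda_1$ are never met for small $c$.

\begin{lemma}\label{lem:face}
Let $F$ be an interior face of codimension $k\in\{1,2\}$, and let $H/h\ge C$.
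There is a linear functional $\ell_F$ on $V_h$, depending only on the values on
cells within distance $CH$ of $F$, such that
\[
 |\ell_F(v)-s|^2\le C\frac{\|v\|_{1,h}^2}{H^{d-2}\Lambda_{k-1}}
\]
whenever $v$ equals the constant $s$ on some cell containing $F$. For $k=1$,
$\ell_F$ can be taken to be the mean over $F$ of the trace from either side.
\end{lemma}
\begin{proof}
For $k=1$, the left side is at most
$|F|^{-1}\|[v]\|_{L^2(F)}^2\le ChH^{1-d}\|v\|_{1,h}^2$.

Let $k=2$ and $f=(\chi v)\circ\Phi$. Use polar coordinates $(r,\omega)$ around
$\Phi^{-1}(F)$. If $d=3$, add an axial coordinate $t$ that ranges over the middle
third of this edge; if $d=2$, omit $t$. Choose a constant $r_*$ such that the
region $r\le r_*$ meets only tiles containing $\Phi^{-1}(F)$. If $v=s$ on
$\Omega_a$, then $\chi v=s$ at the points of $\Omega_a$ farther than $h$ from
$\partial\Omega_a$. Consequently, with $\varepsilon=Ch/H$, every circle of radius
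$r\in(\varepsilon,r_*)$ contains a point where $f=s$. On almost every such
circle,
\[
 \max|f-s|^2\le2\pi\int_0^{2\pi}|\partial_\omega f|^2\,d\omega .
\]
Let $\ell_F(v)$ be the mean of $f$ over $\varepsilon<r<r_*$ with respect to the
measure $r^{-1}dr\,d\omega\,dt$. By Jensen's inequality and \eqref{eq:oswald},
\[
 |\ell_F(v)-s|^2\le\frac{C}{\log(r_*/\varepsilon)}
 \int\frac{|\partial_\omega f|^2}{r^2}\,r\,dr\,d\omega\,dt
 \le\frac{C}{\Lambda_1}H^{2-d}\|v\|_{1,h}^2 .\qedhere
\]
\end{proof}

For trivalent partitions we also need a fact about the adjacency graph.

\begin{lemma}\label{lem:graph}
In a trivalent partition, let $S$ consist of two or three pairwise adjacent
cells, none of which is exceptional. Let $T$ consist of $S$ and the cells
adjacent to it. Then $T\setminus S$ does not contain three pairwise adjacent
cells, and every cell outside $T$ is adjacent to another cell outside $T$.
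\end{lemma}
\begin{proof}
For $p\in T\setminus S$, let $A(p)\ne\emptyset$ be the set of its neighbors in
$S$. If $p\sim p'$ are both in $T\setminus S$, then one of $A(p)$ and $A(p')$
contains the other. Otherwise, $a\in A(p)\setminus A(p')$ and
$b\in A(p')\setminus A(p)$ would give the chordless cycle $a,p,p',b$. So
pairwise adjacent cells of $T\setminus S$ have a common neighbor in $S$. Three
of them would form a $4$-clique with it, which proves the first claim.

Suppose that all neighbors of a cell $z\notin T$ lie in $T$, and hence in
$T\setminus S$. They form a cycle around $z$, of length at least four by the
first claim. Each pair of consecutive cells in the cycle has a common neighbor
in $S$. As $S$ has at most three cells, some $a\in S$ serves two pairs, and so is
adjacent to three neighbors of $z$. Two of these, $p$ and $p'$, are not adjacent
to each other. Then $a,p,z,p'$ is a chordless cycle, a contradiction.
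\end{proof}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Trivalent partitions}

\begin{proof}[Proof of Theorem~\ref{thm:tri}]
(a) For the first space, apply Lemma~\ref{lem:hit} with $k=2$ and all vertices.
The vertices and edges of the tiling form an infinite connected graph of degree
three, so each of its finite subgraphs has a vertex of degree at most two. The
interior vertices can therefore be properly colored with three colors. Remove
the largest color class from the set of all vertices. The remaining set meets
every edge, and Lemma~\ref{lem:hit} with $k=1$ gives the second space.

(b) For an interior vertex $x$, let $\ell_x$ be evaluation at $x$ if we are in
the continuous case, and the functional of Lemma~\ref{lem:face} in the other
case. Set $\epsilon=0$ and $\epsilon=C(K(V_0)/\Lambda_1)^{1/2}$, respectively.
Let $S$ and $T$ be as in Lemma~\ref{lem:graph}, with $T$ not touching
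$\partial\Omega$. They form a test pair, and $T$ contains all cells that touch
$S$. By Lemma~\ref{lem:graph}, each vertex belongs to a cell of $S$ or to a cell
outside $T$. Hence Lemmas~\ref{lem:forced} and~\ref{lem:face} give
\begin{equation}\label{eq:approxind}
 |\ell_x(u_S)-\mathbf 1_S(x)|\le\epsilon ,
\end{equation}
where $\mathbf 1_S$ is the indicator function of the union of the closed cells of
$S$. Both terms on the left vanish if $\dist(x,S)>CH$.

Measure distances between vertices by the number of edges of a shortest path.
Let $\nu(x)$ be the distance from $x$ to the nearest vertex of an exceptional
cell. Fix a large integer $R\le C$. We claim that the functionals $\ell_x$ with
$\nu(x)>2R$ are linearly independent on $V_0$ if $\epsilon$ is small. There are
at least $\nV-CN_*$ of them, so the claim proves (b).

Suppose that $\sum_xw_x\ell_x=0$ on $V_0$, where $w_x=0$ for $\nu(x)\le2R$. For a
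cell $a$, let $s_a$ be the sum of $w$ over its vertices. Let $x$ and $x'$ be the
ends of an edge $\Omega_a\cap\Omega_b$, with $\nu(x)>R$. Let $p$ be the third
cell at $x$ and $p'$ the third cell at $x'$. On vertices we have
\[
 \mathbf 1_{\{a,p'\}}+\mathbf 1_{\{b,p'\}}-\mathbf 1_{\{a,b,p'\}}
 =\mathbf 1_{\Omega_{p'}\cup(\Omega_a\cap\Omega_b)},
\]
and the right side is the indicator of the vertices of $p'$ together with $x$.
Apply $\sum_yw_y\ell_y$ to $u_{\{a,p'\}}+u_{\{b,p'\}}-u_{\{a,b,p'\}}\in V_0$, and
do the same with $p$ in place of $p'$. If $R$ is large enough, these functions
exist, and \eqref{eq:approxind} yields
\begin{equation}\label{eq:swap}
 |w_x+s_{p'}|+|w_{x'}+s_p|\le C\epsilon\max_{y\text{ within $R$ of }x}|w_y| .
\end{equation}
For each vertex $y$, let $m_y$ be the largest of $|w_y|$ and the three numbers
$|s_e|$ with $y\in\Omega_e$. Thus
\[
 m_x=\max\{|w_x|,|s_a|,|s_b|,|s_p|\},\qquad
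 m_{x'}=\max\{|s_{p'}|,|s_a|,|s_b|,|w_{x'}|\}.
\]
Let $\mu=\max_y2^{-\nu(y)}|w_y|$. Then \eqref{eq:swap} implies
\[
 m_x\le m_{x'}+C\epsilon\,2^{\nu(x)+R}\mu .
\]
We may assume that any two vertices of a cell are within distance $R$, so that
$m_y=0$ when $\nu(y)\le R$. Now follow a path from $x$ along which $\nu$
decreases by one at each step, until $\nu=R$. Summing the geometric series, we
get $|w_x|\le m_x\le C\epsilon\,2^{R+1}2^{\nu(x)}\mu$. Hence $\mu\le C\epsilon\mu$,
and $w=0$ if $\epsilon$ is small.
\end{proof}

\begin{remark}
A correction for short rings cannot be avoided. A three-sided subdomain and its
neighbors are pairwise adjacent. These four cells can be used as one member $J$
of the cover, in place of the three sets $J_x$ at the corners, with $\beta_J$ the
mean on the cell where $\rho$ is largest. This saves two unknowns.
\end{remark}

\subsection{Square, hexagonal and cubic partitions}
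We index the cells of a square or cubic partition by $\Z^d$, and likewise the
vertices. We index hexagonal cells by the lattice
$\mathbb L=\Z+\zeta\Z\subset\mathbb C$ of their centers, where $\zeta=e^{i\pi/3}$.
The sublattice $\mathbb L_0=\{m+n\zeta:m\equiv n\pmod 3\}$ has index three and
contains no two adjacent cells.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
We use Lemma~\ref{lem:hit}. For squares and cubes, let $Z_0=(2\Z)^d$, let
$Z_{d-1}$ be the set of vertices with even coordinate sum, and let $Z_d=\Z^d$. If
$d=3$, let $Z_1$ be the set of vertices whose three coordinates have the same
parity. Then $Z_k$ meets every face of codimension $k$, and each cell has $2^k$
vertices in $Z_k$. An interior vertex belongs to $2^d$ subdomains, so $Z_k$ has
at most $2^{k-d}N$ interior vertices.

For hexagons, let $x_a$ be the common vertex of the cells $a$, $a+1$ and
$a+\zeta$. Take $Z_0=\{x_a:a\in\mathbb L_0\}$, $Z_1=\{x_a:a\in\mathbb L\}$, and
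all vertices for $Z_2$. Again $Z_k$ meets every face of codimension $k$. Each
cell has $1$, $3$ and $6$ vertices in these sets, and each interior vertex
belongs to three subdomains. In all cases, $k=d$ gives the continuous space.
\end{proof}

The lower bounds use the following observation. Let $\mathcal B$ be a periodic
set of cells of density $\theta$, and let $\lambda$ be a real function on
$\mathcal B$. Suppose that, for each subdomain $b\in\mathcal B$ farther than $CH$
from $\partial\Omega$, there is $v_b\in V_0$ such that
\begin{equation}\label{eq:triang}
 v_b|_{\Omega_b}\ne0,\qquad
 v_b|_{\Omega_{b'}}=0\quad\text{for all }b'\in\mathcal B\setminus\{b\}
 \text{ with }\lambda(b')\ge\lambda(b).
\end{equation}
Then the $v_b$ are linearly independent. Indeed, in a nontrivial combination,
choose $b$ with the largest $\lambda(b)$ among those that occur, and restrict to
$\Omega_b$. Counting complete periods gives $\dim V_0\ge\theta N-CN_\partial$.

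\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Consider first squares and cubes. Let $e_1,\dots,e_d$ be the unit vectors, and
let
\[
 S=\{a-e_1,a\},\qquad T=S+\{-1,0,1\}^d .
\]
If $a$ is far enough from $\partial\Omega$, this is a test pair, and $T$ contains
all cells that touch $S$. We check that $\rho^M$ is quasi-monotone. The cells
containing a given face form a box $Q$ with sides of length one or two. If $Q$
meets $S$, its high cells are those of $Q\cap S$. If not, they are the
subdomains in $Q\setminus T$. For an interior face, these sets are a sub-box of
$Q$ and the complement of a sub-box, so they are connected or empty. A monotone
path is obtained by going to a nearest high cell and then staying among the high
cells. Around a boundary face, all subdomains have the same coefficient. So
Lemma~\ref{lem:forced} provides $u_S$, with
$\|u_S\|_{1,h}^2\le CK(V_0)H^{d-2}$.

For $0\le k\le d$, let $\mathcal B_k=\Z^k\times(2\Z)^{d-k}$, which has density
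$2^{k-d}$. For $b\in\mathcal B_k$, put $a=b-e_1-\dots-e_k$ and $v_b=u_S$. Every
$b'\in T\cap\mathcal B_k$ satisfies $b_j'\le b_j$ for all $j$. For $j\le k$ this
is because $b_j'\le a_j+1=b_j$. For $j>k$ it is because $b_j'\le b_j+1$ and both
are even. Hence the second part of \eqref{eq:triang} holds, with $\lambda$ the
coordinate sum.

It remains to see that $v_b$ does not vanish on $\Omega_b$. It equals one on
$\Omega_a$, and $\Omega_a\cap\Omega_b$ is a face of codimension $k$. For $k=0$
there is nothing to prove. For $k\in\{1,2\}$, if $v_b$ vanished on $\Omega_b$,
Lemma~\ref{lem:face} with $s=0$ and with $s=1$ would give
$1\le CK(V_0)/\Lambda_{k-1}$. This is excluded when $K(V_0)<c\Lambda_{k-1}$. For
$k=d$ and continuous $V_0$, the value of $v_b$ at the common vertex is one. These
are the four implications.

For hexagons, the last two implications follow from Theorem~\ref{thm:tri}(b),
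because $\nV\ge2N-CN_\partial$ and $N_*=N_\partial$. For the first two, let
$\lambda$ be the real part, and let $T$ consist of $S$ and its neighbors; by
Lemma~\ref{lem:graph} we obtain test pairs. For the first, take
$\mathcal B=\mathbb L_0$, $S=\{b-1,b\}$ and $v_b=u_S$. The cells of
$T\cap\mathbb L_0$ other than $b$ are neighbors of $b-1$, and have smaller real
part than $b$. For the second, take $\mathcal B=\mathbb L$, $S=\{b-2,b-1\}$ and
$v_b=u_S$. All other cells of $T$ have smaller real part than $b$, and
$v_b|_{\Omega_b}\ne0$ by Lemma~\ref{lem:face} if $K(V_0)<c\Lambda_0$. Thus
\eqref{eq:triang} holds in both cases.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
This is a dimension count in the spirit of \cite{Brenner}. Take $\rho\equiv1$ and
$r=c_1H/q$, with a small constant $c_1$. We may assume $r\ge C\delta$ with $C$
large, since otherwise the claim follows from $\kappa\ge1$. There are at least
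$N-1\ge N/2$ interior facets. On each of them choose $\lfloor2q\rfloor+1$ points
$x_j$, so that all the balls $B(x_j,3r)$ are disjoint and lie in $\Omega$. Let $W$
be spanned by the continuous functions
$z_j=I^h\min\{1,(2-|x-x_j|/r)_+\}$. Then $\dim W>qN$, and
$v=\sum_j\alpha_jz_j$ satisfies $\|v\|_{1,h}^2\le Cr^{d-2}\sum_j\alpha_j^2$.

Suppose that $v=\sum_{i=1}^Nv_i$ with $v_i\in V_i$. Then also $v=\sum_i\chi v_i$,
and $\chi v_i$ vanishes at distance greater than $2\delta$ from $\Omega_i$. Inside
$B(x_j,r/2)$ there are at least $c(r/\delta)^{d-1}$ disjoint balls $U$ of radius
$C\delta$ centered on the facet, and $v=\alpha_j$ on each of them. For every $i$,
the center of $U$ belongs to a subdomain other than $\Omega_i$, and by A2 the
intersection of this subdomain with $U$ contains a ball of radius $4\delta$. So
$\chi v_i$ vanishes on a ball of radius $\delta$ in $U$. Friedrichs' inequality
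and the bounded overlap give
\[
 \alpha_j^2\delta^d\le C\sum_i\|\chi v_i\|_{L^2(U)}^2
 \le C\delta^2\sum_i|\chi v_i|_{H^1(U)}^2 .
\]
Summing over all balls and using \eqref{eq:oswald}, we find
$\sum_i\|v_i\|_{1,h}^2\ge c(r/\delta)\|v\|_{1,h}^2$.

By \eqref{eq:lions} for the one-level operator $\sum_{i\ge1}P_i$ and the min-max
principle, this operator has at least $\dim W$ eigenvalues not exceeding
$C\delta/r$. The span of the corresponding eigenvectors contains a nonzero
vector in the kernel of $P_0$. Hence $\lambda_{\min}(P_{ad})\le C\delta/r$.
\end{proof}

\subsection{Coefficients that are not quasi-monotone}

\begin{proof}[Proof of Theorem~\ref{thm:all}(a)]
For the first space, let $\cJ$ be a tiling by pairs of adjacent cells, which is a
$0$-cover. Let $V_0$ be spanned by the $\psi_J$ for which $J$ consists of two
subdomains. Taking for $\beta_J$ the mean of $u$ on the cell of $J$ with the
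larger coefficient is admissible, and Lemma~\ref{lem:stable} applies.

For the second space, let $\cJ$ be the $1$-cover formed by all pairs of adjacent
cells. Call a vertex \emph{even} if its coordinate sum is even. Every edge has
exactly one even end, so the members of $\cJ$ fall into groups of four, one for
each even vertex $x$. For a cell $a$ at $x$, let $b$ and $b'$ be its two
neighbors at $x$, and put
\[
 \Psi_{x,a}=\psi_{\{a,b\}}+\psi_{\{a,b'\}} .
\]
Let $V_0$ be spanned by those $\Psi_{x,a}$ for which $a$, $b$ and $b'$ are
subdomains. If $a^*$ denotes the cell opposite to $a$ at $x$, then
$\Psi_{x,a}+\Psi_{x,a^*}=\Psi_{x,b}+\Psi_{x,b'}$. So an even vertex contributes at
most three dimensions if it belongs to four subdomains, at most one if it belongs
to three, and none otherwise. Each subdomain has two even vertices, and therefore
$\dim V_0\le\frac34\cdot2N$.

Given $\rho$ and $u$, order the four cells at $x$ by decreasing coefficient,
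breaking ties arbitrarily. Let $a$ be the first and $p$ the second, and set
\[
 \beta_{\{a,b\}}=\beta_{\{a,b'\}}=\bar u_a,\qquad
 \beta_{\{a^*,b\}}=\beta_{\{a^*,b'\}}=\bar u_p .
\]
If some cell at $x$ is exterior, so is $a$, and if two are, so is $p$. It follows
that $\beta_J=0$ whenever $J$ contains an exterior cell, and that the
contribution $\bar u_a\Psi_{x,a}+\bar u_p\Psi_{x,a^*}$ of $x$ lies in $V_0$. The
path condition is clear for the two pairs that contain $a$. A subdomain $i$ in
one of the other two pairs satisfies $\rho_i\le\rho_p\le\rho_a$. Either it equals
$p$, or it is adjacent to $p$, or $\{i,p\}=\{b,b'\}$ and we use the path $i,a,p$.
So the numbers $\beta_J$ are admissible, and Lemma~\ref{lem:stable} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}(b) and (c)]
Assume $\Kall(V_0)<\infty$. We use two shapes for $S$: a \emph{domino}
$\{a-e_1,a\}$, and a \emph{cross}, formed by a cell and its four neighbors. In
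both cases $T$ consists of $S$ and the cells adjacent to it. Away from
$\partial\Omega$ these are test pairs, and Lemma~\ref{lem:forced} gives $u_S$ with
$\|u_S\|_{1,h}^2\le C\Kall(V_0)\Lambda_1$.

For a domino, $u_S$ equals one on $a$ and zero on $a+e_1+e_2$. These cells touch,
so $u_S$ is discontinuous. A block of $6\times5$ subdomains has room for such a
test pair, which proves (c). Next, let $\mathcal B$ be the set of cells with even
coordinate sum, let $\lambda$ be the first coordinate, and let $v_b=u_S$ for
$S=\{b-e_1,b\}$. The other cells of $T\cap\mathcal B$ are neighbors of $b-e_1$ and
lie to the left of $b$. So \eqref{eq:triang} holds, and the first implication in
(b) follows.

For the second, let $\epsilon=C(\Kall(V_0)\Lambda_1/\Lambda_0)^{1/2}$. For even
$n$, we say that the following functions have \emph{level} $n$:
\begin{itemize}
\item $f_m=u_S$ for the cross centered at $(m,n-1)$;
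\item $g_m=u_S$ for the domino $\{(m-1,n),(m,n)\}$;
\item $f_m'=u_S$ for the cross centered at $(m,n-2)$.
\end{itemize}
We keep those whose set $T$ consists of subdomains not touching $\partial\Omega$.
There are three for every two cells away from the boundary, so at least
$\frac32N-CN_\partial$ in all. We show that they are linearly independent if
$\epsilon$ is small.

Suppose that a nontrivial combination vanishes, and let $n$ be the highest level
that occurs in it. Functions of level at most $n-2$ vanish on the row of cells
$(m,n)$, $m\in\Z$. Hence
\[
 v=\sum_m(\alpha_mf_m+\beta_mg_m+\gamma_mf_m')
\]
vanishes on this row, where the sum is the part of level $n$. Let $\mu>0$ be the
largest modulus of its coefficients. Extend all functions by zero to the exterior
cells. For each cell $(m,n)$, consider the means of its traces over its top, left
and bottom edges.

Every edge of a cell in row $n$ belongs, for each of our functions of level $n$,
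to a cell of $S$ or to a cell outside $T$. Indeed, the ring of a cross contains
no two adjacent cells. The ring of the domino contains two adjacent pairs, but
their common edges lie in the rows $n\pm1$. By Lemma~\ref{lem:face}, the mean of
$u_S$ over such an edge is within $\epsilon$ of one if the edge belongs to a cell
of $S$, and within $\epsilon$ of zero otherwise. It is exactly zero if
$(m,n)\notin T$, so only boundedly many functions contribute to each mean. Since
the three means of $v$ are zero, the numbers
\begin{align*}
 t_m&=\alpha_m+\beta_m+\beta_{m+1},\\
 l_m&=\alpha_{m-1}+\alpha_m+\beta_{m-1}+\beta_m+\beta_{m+1},\\
 b_m&=\alpha_{m-1}+\alpha_m+\alpha_{m+1}+\beta_m+\beta_{m+1}+\gamma_m
\end{align*}
are at most $C\epsilon\mu$ in modulus, for all $m\in\Z$. But
$\beta_m=t_{m-1}+t_m-l_m$. The first equation then gives $\alpha_m$, and the third
gives $\gamma_m$, each as a combination of boundedly many of these numbers with
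bounded coefficients. Therefore $\mu\le C\epsilon\mu$, which is impossible for
small $\epsilon$.
\end{proof}

\section{Conclusions and final remarks}\label{sec:concl}
On square and hexagonal partitions, the coarse dimension in \cite{CH} cannot be
reduced by any fixed fraction within the class of continuous,
coefficient-independent spaces. If discontinuities are allowed, the same bound
holds with half of the unknowns, and with no smaller fraction. If
quasi-monotonicity is dropped on a square partition, the bound requires $\frac32$
unknowns per subdomain and a discontinuous coarse space, and these suffice.

The scope of the lower bounds should be kept in mind. They concern the worst
case over coefficients of unbounded contrast, and they do not apply to coarse
spaces that are rebuilt for each coefficient, such as the spectral spaces of
\cite{GE}. They bound condition numbers, and say nothing about the number of
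conjugate gradient iterations when only a few eigenvalues are small.
Assumptions A1 and A2 also exclude graded meshes and short subdomain edges.

Several questions are left open. For arbitrary coefficients on squares and
between $\frac12$ and $\frac32$ unknowns per subdomain, our upper and lower bounds
differ by a factor $\log(H/h)$, and we have not determined what it costs to
remove the logarithm above $\frac32$. For general trivalent partitions, we have
located only the last threshold. We also do not know the thresholds for cubic
partitions without quasi-monotonicity.

\end{document}
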